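\documentclass{llncs}

\usepackage{amsmath, amssymb}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\phi}{\varphi}

\newcommand{\parens}[1]{\left({#1}\right)}

\begin{document}

\title{A Short Proof of Pospelov's Lower Bounds for Semisimple Group Algebras over Algebraically Closed Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $G$ be a finite group and $k$ an algebraically closed field whose characteristic does not divide $\sharp G$. Pospelov showed that $k[G]$ has minimal rank exactly when all character degrees of $G$ are at most $2$. He also bounded the excess from below in the other cases, and obtained the lower bound $\frac52\sharp G-o(\sharp G)$ for groups with $o(\sharp G)$ irreducible representations. His proof rests on the Alder--Strassen theorem and two theorems of Bl\"aser. We give a short proof that assumes none of them. It consists of one substitution argument and one determinant.
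\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the rank of a group algebra $k[G]$, that is, the number of bilinear multiplications needed to multiply two of its elements. The field $k$ is algebraically closed and its characteristic does not divide $\sharp G$, so $k[G]$ is a product of $t$ matrix algebras. Interest in such algebras comes in part from the approach of Cohn and Umans to matrix multiplication~\cite{Coum}.

Pospelov~\cite[Theorem~7]{Posp} proved that the rank equals $2\sharp G-t$ if all factors have order at most $2$. Otherwise it exceeds this value by at least $1$, and by at least $\frac52$ for each factor of order $7$ or more. If $t=o(\sharp G)$, it is at least $\frac52\sharp G-o(\sharp G)$. We reprove all of this theorem. The other results of~\cite{Posp}, on modular group algebras and on the exponent of matrix multiplication, are not treated here.

The proof in~\cite{Posp} quotes the bound of Alder and Strassen~\cite{Alst}, Bl\"aser's classification of the algebras of minimal rank~\cite{Bl04}, and Bl\"aser's $\frac52$-bound~\cite{Bl00}. The classification can be replaced by the inequality $\rk k^{n\times n}\ge 2n^2$ for $n\ge3$. This inequality follows from Bl\"aser's bounds in~\cite{Bl99,Bl03}, or, after a substitution, from Yang's recent bounds for multiplying $n\times2$ by $2\times n$ matrices~\cite{Yang}. Each of these routes still needs three separate lower bound proofs.

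Our simplification is that two of the three become a single lemma (Lemma~\ref{lem:main}). We compute products modulo the span $W$ of a few output vectors of an algorithm and make three substitutions. With $n-1$ output vectors, this gives the Alder--Strassen inequality for a matrix factor. With $n$ suitably chosen output vectors, it gives $2n^2$. Substituting along one-sided ideals modulo output vectors is the method of~\cite{Alst}, developed further in~\cite{Bl99,Bl03}; see also~\cite[Chapter~17]{Burg}. What we add is a choice of the first ideal, read off from $W$, which reduces each substitution to a few lines of linear algebra. No normal form for the algorithm and no case analysis are needed.

For the $\frac52$-bound the ideas are not ours. They are Strassen's commutator bound~\cite{St83}, in the skew-symmetric form used by Landsberg and Ottaviani~\cite{Laot}, and Bl\"aser's choice of a sparse point at which a determinant does not vanish. We follow Landsberg's treatment~\cite{Land}, with one shortcut: using the total degree of a single determinant, we choose three matrices at once and still obtain Bl\"aser's error term.

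Sections~\ref{sec:basics}--\ref{sec:structure} fix the notation and state the two results that we quote, namely Strassen's algorithm and the decomposition of $k[G]$. Section~\ref{sec:bounds} proves the bounds for products of matrix algebras, and Sect.~\ref{sec:lower} deduces the theorem.

\section{Basic Definitions}\label{sec:basics}

Throughout, $k$ is an algebraically closed field. Vector spaces are finite dimensional, and algebras are associative and have a unity. The zero algebra is allowed. We identify the factors of a direct product with the corresponding ideals. For a subspace $X$ and an element $y$ of an algebra we write $Xy=\{xy:\:x\in X\}$, and similarly for other products.

Let $A=k^{n\times n}$. For a space of row vectors $Q\subseteq k^{1\times n}$, let $L_Q$ be the left ideal of $A$ formed by the matrices whose rows all lie in $Q$. For $x,\,y\in A$,
\begin{equation}\label{eq:dims}
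\dim Ay=n\cdot\rank y,\qquad \dim xL_Q=\rank x\cdot\dim Q.
\end{equation}
Indeed, $Ay$ consists of the matrices with rows in the row space of $y$, and $xL_Q$ consists of those with rows in $Q$ and columns in the column space of $x$.

\section{Computational Model}\label{sec:model}

The \emph{rank} $\rk\phi$ of a bilinear map $\phi:\:X\times Y\rightarrow Z$ is the least $r$ for which there is an identity
\begin{equation}\label{eq:alg}
\phi(x,\,y)=\sum_{\rho=1}^r u_\rho(x)v_\rho(y)w_\rho,\qquad u_\rho\in X^\ast,\; v_\rho\in Y^\ast,\; w_\rho\in Z.
\end{equation}
An identity with $r=\rk\phi$ is an \emph{optimal algorithm}. Applying linear maps to the arguments or to the value of $\phi$ does not increase the rank.

The rank of an algebra $A$ is the rank of its multiplication. Since $A$ has a unity, the $w_\rho$ of any algorithm for $A$ span $A$ and the $u_\rho$ span $A^\ast$. Clearly $\rk(A\times B)\le\rk A+\rk B$. Strassen's algorithm~\cite{St69} shows that $\rk k^{2\times2}\le7$. An algebra $A$ with $t$ maximal two-sided ideals has \emph{minimal rank} if $\rk A=2\dim A-t$.

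The next lemma is the standard substitution method, which goes back to Pan~\cite{Pan}.

\begin{lemma}\label{lem:subst}
Let $\phi:\:X\times Y\rightarrow Z$ be bilinear. Let $X_0\subseteq X$ be a subspace such that $\phi(x,\,Y)\ne0$ for every nonzero $x\in X_0$. Then there is a decomposition $X=X_0\oplus X'$ with
$$
\rk\phi\ge\dim X_0+\rk\parens{\phi|_{X'\times Y}}.
$$
The same holds with the two arguments exchanged.
\end{lemma}

\begin{proof}
Take an optimal algorithm. The $u_\rho$ have no common zero in $X_0\setminus\{0\}$, so $\dim X_0$ of them restrict to a basis of $X_0^\ast$. Let $X'$ be the common kernel of these forms. Their terms in~\eqref{eq:alg} vanish on $X'\times Y$.
\qed
\end{proof}

We refer to this step as \emph{removing} $X_0$.

\section{Structure of Group Algebras}\label{sec:structure}

Let $G$ be a finite group whose order is not divisible by the characteristic of $k$. By the theorems of Maschke and Wedderburn~\cite[Chapters~XVII, XVIII]{Lang},
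\begin{equation}\label{eq:dec}
k[G]\cong k^{n_1\times n_1}\times\dotsm\times k^{n_t\times n_t},\qquad n_1^2+\dotsb+n_t^2=\sharp G.
\end{equation}
The $n_\tau$ are the \emph{character degrees} of $G$. The factors are simple, so $k[G]$ has exactly $t$ maximal two-sided ideals. As in~\cite{Posp}, $t_i(G)$ counts the $\tau$ with $n_\tau=i$, and $T_i(G)$ counts those with $n_\tau\ge i$.

\section{Bounds for the Rank of Products of Matrix Algebras}\label{sec:bounds}

\subsection{One Matrix Factor}

Let $A=k^{n\times n}$ with $n\ge1$, let $B$ be any algebra, and put $\Lambda=A\times B$. For subspaces $X,\,Y,\,W\subseteq\Lambda$, let $\rk_W(X,\,Y)$ be the rank of the multiplication map $X\times Y\rightarrow\Lambda/W$. If $W$ is spanned by the vectors $w_\rho$ of $d$ terms of an optimal algorithm for $\Lambda$, these terms vanish modulo $W$. Hence
\begin{equation}\label{eq:mod}
\rk\Lambda\ge d+\rk_W(\Lambda,\,\Lambda).
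\end{equation}

For a nonzero row vector $h\in k^{1\times n}$ and $z\in\Lambda$, we write $hz$ for the product of $h$ with the $A$-component of $z$. We put
$$
R=\{a\in A:\:ha=0\}.
$$
This is a right ideal of dimension $n^2-n$.

\begin{lemma}\label{lem:main}
Let $h\ne0$, and let $W\subseteq\Lambda$ and $Q\subseteq k^{1\times n}$ be subspaces with
$$
hW\subseteq Q\qquad\text{and}\qquad\dim(W\cap L_Q)<\dim Q.
$$
Then there are decompositions $\Lambda=R\oplus X=A\oplus Y$ such that
$$
\rk_W(\Lambda,\,\Lambda)\ge2n^2-n+\rk_W(X,\,Y).
$$
\end{lemma}

\begin{proof}
Put $C=W\cap L_Q$ and $P=hC\subseteq Q$. We apply Lemma~\ref{lem:subst} three times to multiplication modulo $W$.
\begin{enumerate}
\item \emph{Remove $L_P$ from the second argument.} Let $0\ne y\in L_P$. The space $\Lambda y$ lies in $L_Q$ and has dimension at least $n>\dim C$. Thus $\Lambda y\not\subseteq W$. We obtain $\Lambda=L_P\oplus Y_1$.

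\item \emph{Remove $R$ from the first argument.} Let $0\ne x\in R$. The space $x(Y_1\cap L_Q)$ lies in $L_Q\cap R$. Since $L_Q=L_P\oplus(Y_1\cap L_Q)$, by~\eqref{eq:dims} its dimension is at least
\begin{align*}
\dim xL_Q-\dim xL_P&\ge\dim Q-\dim P\\
&>\dim C-\dim P=\dim(C\cap R).
\end{align*}
Thus $xY_1\not\subseteq W$. We obtain $\Lambda=R\oplus X$.

\item \emph{Remove $A\cap Y_1$ from the second argument.} Suppose that $y\in A\cap Y_1$ and $Xy\subseteq W$. Since $hX=h\Lambda=k^{1\times n}$, the row space of $y$ is $hXy$. It lies in $hW\subseteq Q$, so $y\in L_Q$ and $Xy\subseteq C$. The row space therefore lies in $hC=P$, and $y\in L_P\cap Y_1=0$. We obtain $Y_1=(A\cap Y_1)\oplus Y$.
\end{enumerate}
As $A=L_P\oplus(A\cap Y_1)$, we have $\Lambda=A\oplus Y$. The removed spaces have total dimension $\dim A+\dim R=2n^2-n$.
\qed
\end{proof}

\begin{corollary}[Alder and Strassen~\cite{Alst}]\label{cor:peel}
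For $n\ge1$ and any algebra $B$,
$$
\rk(k^{n\times n}\times B)\ge2n^2-1+\rk B.
$$
\end{corollary}

\begin{proof}
Take an optimal algorithm for $\Lambda$ and any $h\ne0$. The rows $hw_\rho$ span $k^{1\times n}$. Choose $n-1$ independent ones, and let $W$ be spanned by the corresponding $w_\rho$. Since $\dim W<n$, Lemma~\ref{lem:main} applies with $Q=k^{1\times n}$. Together with~\eqref{eq:mod} it gives
$$
\rk\Lambda\ge(n-1)+(2n^2-n)+\rk_W(X,\,Y).
$$
Given $b,\,b'\in B$, let $x$ be the projection of $b$ to $X$ along $R$, and $y$ the projection of $b'$ to $Y$ along $A$. Then $xy\in(b+R)(b'+A)\subseteq bb'+R$. The sum $W+R+B$ is direct, because $z\mapsto hz$ is injective on $W$ and zero on $R\oplus B$. So a fixed linear map recovers $bb'$ from $xy$ modulo $W$. Hence $\rk_W(X,\,Y)\ge\rk B$.
\qed
\end{proof}

\begin{corollary}[Bl\"aser~\cite{Bl99}]\label{cor:strict}
If $n\ge3$, then $\rk k^{n\times n}\ge2n^2$.
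\end{corollary}

\begin{proof}
Let $B=0$ and take an optimal algorithm for $A$. The expression $\det(w_1e,\,\dotsc,\,w_ne)$ is homogeneous of degree $n$ in the entries of a column vector $e$. As $k$ is algebraically closed, it vanishes at some $e\ne0$.

For this $e$, the first $n$ of the vectors $w_\rho e$ are dependent, while all of them together span $Ae=k^n$. Pass from the first $n$ to a basis by exchanging one index at a time. Each exchange changes the dimension of the span by at most one, so at some stage we have $n$ indices whose vectors span a hyperplane. Let $W$ be spanned by the corresponding $w_\rho$, and choose $h\ne0$ with $hWe=0$.

Put $Q=\{q\in k^{1\times n}:\:qe=0\}$. Then $hW\subseteq Q$ and $L_Q=\{a\in A:\:ae=0\}$, so
$$
\dim(W\cap L_Q)=\dim W-\dim We\le1<n-1=\dim Q.
$$
Lemma~\ref{lem:main} and~\eqref{eq:mod} give $\rk A\ge n+(2n^2-n)$.
\qed
\end{proof}

\subsection{Products of Noncommutative Factors}

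\begin{lemma}[Bl\"aser~\cite{Bl00}]\label{lem:det}
Let $D$ be a direct product of matrix algebras over $k$, each of order at least $2$. Let $N=\dim D$ and let $s$ be the sum of the orders. Then
$$
\rk D\ge\frac52N-3s.
$$
\end{lemma}

\begin{proof}
We may assume $D\ne0$. Regard its elements as block diagonal $s\times s$-matrices, and for $a,\,b,\,c\in D$ put
$$
\Phi(a,\,b,\,c)=\begin{pmatrix}0&-c&b\\ c&0&-a\\ -b&a&0\end{pmatrix}.
$$
The polynomial $\det\Phi$ on $D^3$ is not zero. To see this, let $a=1$, let $b$ be diagonal with distinct entries, and let $c$ be the permutation matrix of a full cycle in each block. The entries of $bc-cb$ are $(b_{ii}-b_{jj})c_{ij}$. The permutation has no fixed points, so $bc-cb$ is invertible. A vector $(z_1,\,z_2,\,z_3)$ in the kernel of $\Phi(1,\,b,\,c)$ satisfies $z_2=bz_1$, $z_3=cz_1$ and $(bc-cb)z_1=0$, so it is zero.

Take an optimal algorithm for $D$, of length $r$, in which $u_1,\,\dotsc,\,u_N$ form a basis of $D^\ast$. Then $\det\Phi$ is a polynomial of degree $3s$ in the coordinates $u_\rho(a),\,u_\rho(b),\,u_\rho(c)$, $\rho\le N$. Pick one of its monomials, and set to zero all coordinates that do not occur in it. The polynomial stays nonzero, and at most $3s$ coordinates remain. Since $k$ is infinite, there are therefore $a,\,b,\,c$ such that $\Phi(a,\,b,\,c)$ is invertible and $u_\rho(a)=u_\rho(b)=u_\rho(c)=0$ for at least $N-3s$ indices $\rho$.

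Multiplication by this matrix is a linear map $D^3\rightarrow D^3$ of rank $3N$. The algorithm expresses it as
$$
\Phi(a,\,b,\,c)\begin{pmatrix}y_1\\y_2\\y_3\end{pmatrix}
=\sum_{\rho=1}^r\Phi\bigl(u_\rho(a),\,u_\rho(b),\,u_\rho(c)\bigr)
\begin{pmatrix}v_\rho(y_1)\\v_\rho(y_2)\\v_\rho(y_3)\end{pmatrix}w_\rho.
$$
For scalar arguments, $\Phi$ is a $3\times3$-matrix with determinant zero. So each summand is a linear map of rank at most $2$. At least $N-3s$ summands vanish, whence $3N\le2(r-N+3s)$.
\qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The following is Theorem~7 of~\cite{Posp}, with $\frac92$ in place of $\frac52$ in the second part and an explicit error term in the third. Both refinements come only from the arithmetic.

\begin{theorem}\label{thm:main}
Let $G$ be a finite group and $k$ an algebraically closed field whose characteristic does not divide $\sharp G$. Let $t$ be the number of factors in~\eqref{eq:dec}.
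\begin{enumerate}
\item When $T_3(G)=0$, the algebra $k[G]$ has minimal rank:
$$
\rk k[G]=2\sharp G-t=t_1(G)+7t_2(G).
$$
\item When $T_3(G)>0$, it does not have minimal rank, and
$$
\rk k[G]\ge2\sharp G-t+\max\parens{\frac92T_7(G),\,1}.
$$
\item In all cases,
$$
\rk k[G]\ge\frac52\sharp G-3\sqrt{t\cdot\sharp G}.
$$
In particular, $\rk k[G]\ge\frac52\sharp G-o(\sharp G)$ along every family of such groups with $\sharp G\rightarrow\infty$ and $t=o(\sharp G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m\ge2$. Split off the factors of order less than $m$ one at a time by Corollary~\ref{cor:peel}, and apply Lemma~\ref{lem:det} to the product of the others. This gives
\begin{equation}\label{eq:all}
\rk k[G]\ge\sum_{n_\tau<m}\parens{2n_\tau^2-1}+\sum_{n_\tau\ge m}\parens{\frac52n_\tau^2-3n_\tau}.
\end{equation}
\begin{enumerate}
\item With $m=3$, the right side of~\eqref{eq:all} is $2\sharp G-t=t_1(G)+7t_2(G)$. This value is attained by using one multiplication for each factor $k$ and Strassen's algorithm for each factor $k^{2\times2}$.

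\item Keep one factor of order at least $3$ and split off all the others by Corollary~\ref{cor:peel}. Corollary~\ref{cor:strict} then gives $\rk k[G]\ge2\sharp G-t+1$. For $n\ge7$,
$$
\parens{\frac52n^2-3n}-\parens{2n^2-1}=\frac{n(n-6)}2+1\ge\frac92.
$$
So~\eqref{eq:all} with $m=7$ gives $\rk k[G]\ge2\sharp G-t+\frac92T_7(G)$.

\item Take $m=2$. A factor of order $1$ contributes $1\ge\frac52-3$ to~\eqref{eq:all}, so $\rk k[G]\ge\frac52\sharp G-3\sum_\tau n_\tau$. By the Cauchy--Schwarz inequality, $\sum_\tau n_\tau\le\sqrt{t\cdot\sharp G}$. \qed
\end{enumerate}
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The group enters the proof only through~\eqref{eq:dec}, so the same bounds hold for every semisimple algebra over an algebraically closed field. The boundary between minimal and nonminimal rank appears as the inequality $1<n-1$ in the proof of Corollary~\ref{cor:strict}.

That corollary gains a multiplication for one factor only. We do not know whether $\rk(k^{n\times n}\times B)\ge2n^2+\rk B$ for all $n\ge3$ and all algebras $B$. If so, the term $1$ in the second part of Theorem~\ref{thm:main} could be replaced by $T_3(G)$.

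\end{document}
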